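# Oblique Trees as Search over Random Directions: A Sharp Exchange Rate between Candidates and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblique trees such as those in Breiman's Forest-RC draw $m$ random directions at each node and cut along the best one. We determine what this search is worth. With $n$ observations in dimension $d$, the best achievable risk is $(nm)^{-2/(d+2)}$, up to logarithmic factors, until it reaches the limit of piecewise constant fits. The lower bound holds for every honest tree of logarithmic depth, every selection rule and every nonconstant smooth regression function. The CART criterion, with balanced cuts and pruning, attains it for monotone single-index models at every $m$, and for all functions with Lipschitz gradient when $m\le n^{1/(2d+3)}$. In particular, about $n^{(d-1)/3}$ candidates per node are necessary and sufficient for the univariate rate on a monotone single-index model. A rule that explores near the root is optimal for Lipschitz gradients at every $m$. Averaging trees does not remove the curse of dimensionality, but whitening the candidates inside each cell does so for monotone single-index models.

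## 1. Introduction

Cutting along linear combinations of the covariates is a long-standing remedy for the dependence of decision trees on the coordinate system. Finding the best hyperplane is expensive, so common implementations sample $m$ directions at each node and keep the best. Forest-RC (Breiman 2001) and sparse projection forests (Tomita et al. 2020) work in this way, and the case $m=1$ is a random projection tree. One hopes that such a tree will align its cuts with the direction in which the response varies, and so learn a single-index model at a univariate rate.

Existing theory does not say whether this happens. Available guarantees concern directions chosen without looking at the node's responses, or exhaustive search, or they are stated in terms of the probability that the candidates contain a good cut. That probability depends on the shape of the cell, which is the product of earlier choices. Each successful cut makes the cell thinner, and a thinner cell needs a more accurate direction next time.

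We resolve this question up to logarithmic factors: **multiplying the number of candidates by a factor has the same effect on the risk as multiplying the sample size by that factor.**

A heuristic explains the exponent. The best of $m$ directions makes an angle of about $m^{-1/(d-1)}$ with the gradient. It can therefore slice a cell of thickness $h$ and lateral size $hm^{1/(d-1)}$, whose volume is $mh^d$. Balancing squared bias $h^2$ against variance $1/(nmh^d)$ gives $(nm)^{-2/(d+2)}$. A proof must show that no sequence of choices does better, and that greedy choices do not waste cuts by making cells thin in useless directions.

Our contributions are as follows.

- We prove the lower bound $(nm)^{-2/(d+2)}$ for all selection rules, including rules that know the regression function. For forests of any size we prove the lower bound $(nm^2)^{-4/(d+4)}$.
- We show that the empirical CART criterion attains the tree bound, without assuming an impurity decrease condition.
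- We obtain the optimal rate for functions with Lipschitz gradient at every $m$, and we show that the barrier is caused by drawing candidates without regard to the cell's shape.

### 1.1. Related works

The closest work is that of Cattaneo et al. (2024), who prove oracle inequalities for oblique CART. Their general rate is logarithmic in $n$ and involves the probability that the candidates contain a nearly optimal direction. Their faster rates require further assumptions on the fitted tree. Zhan et al. (2022) prove consistency of oblique trees, and Blum et al. (2023) prove it for random candidates under a probabilistic impurity decrease condition. To our knowledge, no sharp dependence on $m$ was known.

A second line of work fixes the law of the cut directions in advance. Random projection trees adapt to the doubling dimension of the covariates (Dasgupta and Freund 2008, Kpotufe and Dasgupta 2012). Verma et al. (2009) analyze one direction per node but use the best of twenty in their experiments. Random tessellation forests attain minimax rates (O'Reilly and Tran 2024), and they benefit from index structure when supplied with a good estimate of it (O'Reilly 2024). In our setting the tree must find the useful directions itself.

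We use several earlier ideas. The description of a split rule as a nonanticipative policy on a random action set is that of Mei et al. (2026), who treat coordinate splits. Tan et al. (2022) derive lower bounds for honest axis-aligned trees by trading approximation error against leaf count. Davydov (2012) showed that piecewise constants on $N$ convex cells approximate smooth functions at the order $N^{-2/(d+1)}$, and in general no faster. His construction slices small cubes orthogonally to the gradient, and Section 5.1 gives a randomized, data-driven counterpart. Our estimate of random sections is a coarse form of Busemann's (1953) intersection inequality.

Section 2 sets up the model. Section 3 gives the lower bounds, Section 4 analyzes the greedy rule, and Section 5 studies two modifications. Section 6 collects the rates, and Section 7 states what remains open. Proofs are in the appendices.

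## 2. Model and candidate-direction formulation

### 2.1. Data and notation

Fix $d\ge2$, $L\ge1$ and $\Omega=[0,1]^d$. Let $\mu$ be the law of $X\in\Omega$, and let $f(x)=\mathbb E[Y\mid X=x]$.

**Assumption 1.** The density of $X$ lies between $1/L$ and $L$ on $\Omega$. Moreover, $Y\in[0,1]$ and $\operatorname{Var}(Y\mid X)\ge\sigma^2>0$.

Since $Y\ge Y^2$, this implies $f\ge\sigma^2$. The upper bounds concern two classes.

- The *single-index class* $\mathcal S$ consists of the functions $\phi(u\cdot x)$ with $\|u\|=1$, $\phi\in C^1$ and $1/L\le\phi'\le L$.
- The *smooth class* $\mathcal H$ consists of the functions whose gradient is bounded by $L$ and is $L$-Lipschitz.

For a convex body $K\subset\Omega$, write $|K|$ for its volume, $f_K=\mathbb E[Y\mid X\in K]$, and
$$
\operatorname{osc}(K)=\max_K f-\min_K f,\qquad w_K(z)=\max_{x,y\in K}z\cdot(x-y).
$$
The width $w_K$ is a norm on $\mathbb R^d$. The Euclidean unit ball is $\mathbb B$, and $g$ denotes a standard Gaussian vector. Put
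$$
\Lambda=\log n,\qquad \lambda=\Lambda^3/n,\qquad \delta=\Lambda^{-(d+1)}.
$$

Constants $c,C>0$ may depend on $d,L,\sigma$ and the balance parameter $\alpha$ below. In lower bounds they may also depend on $f$. We write $A\lesssim A'$ if $A\le C\Lambda^{k}A'$ for some $k$ depending only on $d$. Throughout, $n$ exceeds a constant. No constant depends on $m$.

### 2.2. Trees with $m$ candidates

A tree is grown from $\Omega$ one level at a time, to depth at most $r$. We identify nodes with their closed cells.

**Assumption 2.** Each node receives $m$ unit vectors, independent of each other, of the data and of the past. Their density with respect to the uniform law on the sphere lies between $1/L$ and $L$.

This covers Gaussian directions, and Forest-RC directions that combine all $d$ variables.

A *policy* either stops at the node or cuts it by a hyperplane orthogonal to one candidate. It may use $f$, a training sample of size $n$, and all candidates revealed so far. The grown tree may then be pruned in any way, using the same information. We call the result an *$m$-candidate tree*.

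We identify a tree $T$ with its set of internal nodes, so that it has $\#T+1$ leaves. Its subtrees are its subsets closed under taking ancestors. Define
$$
\mathcal E(T)=\sum_{K\text{ leaf of }T}\int_K(f-f_K)^2\,d\mu ,
$$
and let $S(T)$ be the total $(d-1)$-dimensional area of its cuts.

The *honest* estimator averages, in each leaf, the responses of a second independent sample of size $n$, with $0/0=0$. The risk of an estimator is $R=\mathbb E\int(\hat f-f)^2d\mu$.

### 2.3. The greedy rule

Let $\hat p_A$ be the fraction of training points in $A$, and let $\hat y_A$ be their mean response. The empirical gain of a cut with children $K_0,K_1$ is
$$
\hat G=\frac{\hat p_{K_0}\hat p_{K_1}}{\hat p_{K_0}+\hat p_{K_1}}\,(\hat y_{K_0}-\hat y_{K_1})^2 .
$$
The population gain $G$ uses $\mu(K_i)$ and $f_{K_i}$ instead. It equals the decrease in $\mathcal E$ caused by the cut.

Fix $\alpha\in(0,1/2)$. A cut is *balanced* if it avoids the training points and leaves at least a fraction $\alpha$ of the node's points on each side, as in Wager and Athey (2018).

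The *greedy rule* stops when $\hat p_K<\lambda$. Otherwise it maximizes $\hat G$ over balanced cuts along the candidates. Its depth is at most $r=\lceil\Lambda/\alpha\rceil$, and we use this value of $r$ in all upper bounds. The output is a subtree $\hat T$ maximizing $\sum_{K\in T}(\hat G_K-\lambda)$, which is cost-complexity pruning (Breiman et al. 1984).

## 3. Limits of every policy

### 3.1. An area budget and the risk of a tree

A piecewise constant function can follow a slope only if it has a large area of discontinuities. The candidates limit how much area a tree can create.

**Proposition 1 (Area budget).** *Under Assumption 2, for every policy there is a random variable $W\ge0$ with $\mathbb EW\le Cm$ such that all subtrees $T$ of the grown tree satisfy*
$$
S(T)\le\big(W\,r^{d-1}\,\#T\big)^{1/d}.
$$

Because the bound holds for all subtrees at once, pruning with hindsight cannot evade it.

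**Theorem 1 (Lower bound for trees).** *Let Assumptions 1 and 2 hold, and let $f\in C^1(\Omega)$ be nonconstant. Every honest $m$-candidate tree of depth at most $r$ satisfies*
$$
R\ge c\,r^{-2}\max\big\{(nm)^{-2/(d+2)},\ n^{-2/3}\big\}.
$$
*For $f(x)=\frac14+\frac1{8d}\sum_j(1+x_j)^2$, which belongs to $\mathcal H$, it also satisfies $R\ge c\,(nr)^{-4/(d+5)}$.*

With $m,r=n^{o(1)}$, even a linear function is thus learned no faster than the worst Lipschitz function of $d$ variables.

### 3.2. Forests

An *honest forest* averages $B$ honest trees whose leaf means come from one common second sample. The partitions may be dependent.

**Theorem 2 (Lower bound for forests).** *Under the hypotheses of Theorem 1, for every $B$, every honest forest of $m$-candidate trees of depth at most $r$ satisfies*
$$
R\ge c\,(r\log n)^{-(d+2)}\,(nm^2)^{-4/(d+4)}.
$$

Averaging may cancel first-order bias. For $m,r=n^{o(1)}$, however, the exponent still deteriorates with $d$ on every nonconstant smooth target.

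## 4. Greedy selection and its optimality

### 4.1. Slicing and a drift inequality

Call a node *strong* if $\mu(K)\operatorname{osc}(K)^2\ge\lambda/\delta^2$. Let $T_h$ be the set of strong nodes with $\operatorname{osc}(K)>h$. This set is closed under taking ancestors, and the main task is to count it.

For $f\in\mathcal S$, call every strong node *flat*. For $f\in\mathcal H$, call a strong node flat if $L\operatorname{diam}(K)^2\le\delta\operatorname{osc}(K)$. A flat node has a unit vector $u$ and an increasing function $\phi$ such that, with $H=\operatorname{osc}(K)$ and $\tau=w_K(u)$,
$$
\sup_K|f-\phi(u\cdot x)|\le\delta H,\qquad \tau\ge\frac H{2L},\qquad c\frac H\tau\le\phi'\le C\frac H\tau. \tag{1}
$$
For $\mathcal S$, use the given index and link. For $\mathcal H$, use the linear Taylor approximation at the centroid, whose error is at most $\delta H/2$.

A candidate $\theta$ is *aligned* if $w_K(\gamma\theta-u)\le\delta\tau$ for some $\gamma>0$. The next two lemmas hold on an event $\mathcal G$ of probability at least $1-1/n$. This event depends only on the training sample and is defined in Lemma A.2.

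**Lemma 1 (Greedy cuts are slices).** *If a flat node receives an aligned candidate, then for some $b$ the children of the greedy cut satisfy, after relabeling,*
$$
K_0\subset\{u\cdot x\le b+C\tau/\Lambda\},\qquad K_1\subset\{u\cdot x\ge b-C\tau/\Lambda\}.
$$
*Moreover, $\operatorname{osc}(K_0)+\operatorname{osc}(K_1)\le(1+C/\Lambda)\operatorname{osc}(K)$.*

To control the shapes of the cells, define
$$
\Psi_\rho(K)=|K+\rho\mathbb B|,\qquad q_K(a)=\mathbb P\big(w_K(g)\le a\big).
$$
A flat node is *sliceable* if $q_K(\delta\tau)>1/(m\Lambda)$. All other strong nodes are *blocked*.

**Lemma 2 (Drift).** *Consider the inequality*
$$
\mathbb E\big[F(K_0)+F(K_1)\big]\le(1+C/\Lambda)F(K), \tag{2}
$$
*where the expectation is over the candidates at $K$.*

*(a) Suppose $q_K(a)\le1/(m\Lambda)$ and $\rho\le a/\Lambda$. Then every policy satisfies (2) with $F=\Psi_\rho$, and $\Psi_\rho(K)\ge cm\rho^d$.*

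*(b) Suppose $K$ is sliceable and $\rho\le\tau/\Lambda$. Then the greedy rule satisfies (2) with $F=\Psi_\rho$ and with $F=\operatorname{osc}$.*

This dichotomy drives the upper bound. A cut can be wasteful only along a direction in which the cell is already thin. If such directions are likely to be offered, then aligned directions are likelier still, and the greedy cut is a slice.

### 4.2. Risk of the greedy rule

**Theorem 3 (Greedy selection attains the limit).** *Under Assumptions 1 and 2, the pruned greedy tree satisfies the following bounds. Its leaf means may be computed from either sample.*

*(a) For $f\in\mathcal S$ and every $m\ge1$,*
$$
R\lesssim\max\big\{(nm)^{-2/(d+2)},\ n^{-2/3}\big\}.
$$

*(b) For $f\in\mathcal H$ and $m\le n^{1/(2d+3)}$, we have $R\lesssim(nm)^{-2/(d+2)}$.*

Both bounds match Theorem 1 at every nonconstant function in the class. In these regimes, a policy that knows $f$ and plans ahead gains at most logarithmic factors over the empirical one-step criterion. By convexity, the bounds also hold for averages of greedy trees.

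## 5. Exploration and modified candidates

### 5.1. Exploring near the root

For larger $m$, our analysis cannot exclude that the greedy rule builds cells long enough for curvature to matter. Restricting its choice in large cells prevents this. Put
$$
h_*=\max\big\{(nm)^{-1/(d+2)},\,n^{-2/(d+5)}\big\},\qquad D_*=\delta^2\min\big\{h_*^{1/2},\,h_*m^{1/(d-1)}\big\}.
$$
The *explore-first rule* is the greedy rule, except that nodes of diameter greater than $D_*$ use only their first candidate.

**Theorem 4 (Smooth functions at every $m$).** *Under Assumptions 1 and 2, for $f\in\mathcal H$ and every $m\ge1$, the pruned explore-first tree satisfies*
$$
R\lesssim\max\big\{(nm)^{-2/(d+2)},\ n^{-4/(d+5)}\big\}.
$$

By Theorem 1, this is the optimal worst-case rate over $\mathcal H$ among honest $m$-candidate trees of polylogarithmic depth.

### 5.2. Whitened candidates

By John's theorem, each convex body $K$ has a positive definite matrix $M_K$ and a point $x_K$ with
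$$
M_K\mathbb B\subset K-x_K\subset d\,M_K\mathbb B. \tag{3}
$$
A *whitened* candidate is the direction of $M_K^{-1}g$. Its law depends on the cell, so it falls outside Assumption 2.

**Proposition 2 (Whitening removes the barrier).** *Under Assumption 1, for $f\in\mathcal S$, the pruned greedy tree with $m\ge(\log n)^{d^2+d+1}$ independent whitened candidates per node satisfies $R\lesssim n^{-2/3}$.*

## 6. Regime map

Table 1 collects the rates. A larger search pays at a constant exchange rate until the piecewise constant fit becomes the bottleneck. On single-index models, a better selection rule cannot improve the exponent, whereas a better law for the candidates can.

**Table 1.** Risk up to logarithmic factors.

| Class | Rule | Candidates per node | Risk |
|---|---|---|---|
| $\mathcal S$ | Greedy | $m\le n^{(d-1)/3}$ | $(nm)^{-2/(d+2)}$ |
| $\mathcal S$ | Greedy | $m\ge n^{(d-1)/3}$ | $n^{-2/3}$ |
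| $\mathcal S$ | Greedy, whitened | $m\ge(\log n)^{d^2+d+1}$ | $n^{-2/3}$ |
| $\mathcal H$ | Greedy | $m\le n^{1/(2d+3)}$ | $(nm)^{-2/(d+2)}$ |
| $\mathcal H$ | Explore-first | $m\le n^{(d-1)/(d+5)}$ | $(nm)^{-2/(d+2)}$ |
| $\mathcal H$ | Explore-first | $m\ge n^{(d-1)/(d+5)}$ | $n^{-4/(d+5)}$ |

## 7. Discussions

Random search over directions improves an oblique tree by the factor $m^{-2/(d+2)}$, and the CART criterion realizes this improvement. Any fixed number of candidates therefore leaves the curse of dimensionality in place.

The results have limits. The dimension is fixed, and the logarithmic factors are not optimized. The upper bounds use balanced cuts, while the lower bounds use honest leaf means and weaken for very deep trees. Sparse candidates are not covered. We do not know whether the unmodified greedy rule is optimal on $\mathcal H$ for $m>n^{1/(2d+3)}$, or whether Theorem 2 is sharp.

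## References

Blum R, Hiabu M, Mammen E, Meyer JT (2023) Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* 9:323–375.

Breiman L (2001) Random forests. *Machine Learning* 45:5–32.

Breiman L, Friedman JH, Olshen RA, Stone CJ (1984) *Classification and Regression Trees*. Wadsworth.

Busemann H (1953) Volume in terms of concurrent cross-sections. *Pacific J. Math.* 3:1–12.

Cattaneo MD, Chandak R, Klusowski JM (2024) Convergence rates of oblique regression trees for flexible function libraries. *Ann. Statist.* 52:466–490.

Dasgupta S, Freund Y (2008) Random projection trees and low dimensional manifolds. *STOC*.

Davydov O (2012) Approximation by piecewise constants on convex partitions. *J. Approx. Theory* 164:346–352.

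Kpotufe S, Dasgupta S (2012) A tree-based regressor that adapts to intrinsic dimension. *J. Comput. System Sci.* 78:1496–1515.

Mei T, Fan Y, Leng M, Lv J (2026) CART random forests as sequential allocation over random opportunity sets: A stochastic-control theory of ensemble risk. arXiv preprint.

O'Reilly E (2024) Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458.

O'Reilly E, Tran NM (2024) Minimax rates for high-dimensional random tessellation forests. *J. Machine Learning Res.* 25.

Tan YS, Agarwal A, Yu B (2022) A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *AISTATS*.

Tomita TM, et al. (2020) Sparse projection oblique randomer forests. *J. Machine Learning Res.* 21.

Verma N, Kpotufe S, Dasgupta S (2009) Which spatial partition trees are adaptive to intrinsic dimension? *UAI*.

Wager S, Athey S (2018) Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113:1228–1242.

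Zhan H, Liu Y, Xia Y (2022) Consistency of oblique decision tree and its boosting and random forest. arXiv:2211.12653.

---

# Supplementary Material

## Appendix A. Technical preparation

### A.1. Widths of convex bodies

**Lemma A.1.** *Let $K$ be a convex body, $u$ a unit vector, $\theta$ a candidate as in Assumption 2, and $0<\rho\le a$.*

*(i) Every section of $K$ orthogonal to $u$ has area at most $d|K|/w_K(u)$. Hence a slab of thickness $t$ orthogonal to $u$ contains at most a fraction $dt/w_K(u)$ of the volume.*

*(ii) $\mathbb E\,w_K(\theta)^{-d}\le C/|K|$ and $\mathbb P(w_K(\theta)\le a)\le Cq_K(a)$.*

*(iii) $\Psi_\rho(K)\ge c\rho^d/q_K(a)$, and*
$$
c\Big(1+\frac{w_K(u)}a\Big)^{-1}\Big(1+\frac{\operatorname{diam}K}a\Big)^{-(d-1)}\le q_K(a)\le\frac a{\operatorname{diam}K}.
$$

*(iv) With probability at least $c\,q_K(a)\,w_K(u)/a$, some $\gamma>0$ satisfies $w_K(\gamma\theta-u)\le a$.*

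*Proof.* At the cost of a factor $L$, we may take $\theta=g/\|g\|$.

(i) The body contains the two cones joining the section to its extreme points in directions $\pm u$. Their total volume is the area of the section times $w_K(u)/d$.

(ii) By (3), $w_K(\theta)\ge2\|M_K\theta\|$. Computing the volume of $M_K^{-1}\mathbb B$ in polar coordinates gives $\mathbb E\|M_K\theta\|^{-d}=1/\det M_K\le C/|K|$. For the second claim, independence of $\|g\|$ and $\theta$ gives $q_K(a)\ge\mathbb P(\|g\|\le1)\,\mathbb P(w_K(\theta)\le a)$.

(iii) Let $s_1,\dots,s_d$ be the eigenvalues of $M_K$. In its eigenbasis, $w_K(g)\le2d\sum_is_i|g_i|$, so
$$
q_K(a)\ge\prod_i\mathbb P\Big(|g_i|\le\frac a{2d^2s_i}\Big)\ge c\prod_i(1+s_i/a)^{-1}.
$$
The set $K+\rho\mathbb B$ contains a translate of $(M_K+\rho I)\mathbb B$. Thus $\Psi_\rho(K)\ge c\prod_i(s_i+\rho)\ge c\rho^d\prod_i(1+s_i/a)$, which gives the first claim.

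Every $s_i$ is at most $\operatorname{diam}K$, and the smallest is at most $w_K(u)$. This gives the lower bound on $q_K$. The upper bound follows from $w_K(g)\ge|g\cdot(x-y)|$ for a diametral pair $x,y$.

(iv) The set $V=\{z:w_K(z)\le a\}$ is symmetric, so
$$
\mathbb P(g\in V+tu)=e^{-t^2/2}\,\mathbb E\big[\cosh(t\,u\cdot g)\mathbf 1\{g\in V\}\big]\ge e^{-t^2/2}q_K(a).
$$
Choose at least $w_K(u)/(3a)$ values $t\in[1,2]$ spaced $3a/w_K(u)$ apart. The corresponding sets $V+tu$ are disjoint, and on each of them $w_K(g/t-u)\le a$. Summing their probabilities proves the claim. ∎

### A.2. Sampling error and pruning

**Lemma A.2.** *For $\varepsilon=C\Lambda^2/n$, there is an event $\mathcal G$ of probability at least $1-1/n$ on which the following statements hold. Every intersection $A$ of $\Omega$ with at most $r=\lceil\Lambda/\alpha\rceil$ closed halfspaces satisfies*
$$
|\hat p_A-\mu(A)|\le\sqrt{\varepsilon\mu(A)}+\varepsilon. \tag{4}
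$$
*If also $\hat p_A\ge\alpha\lambda$, then*
$$
|\hat p_A/\mu(A)-1|+|\hat y_A-f_A|\le C\sqrt{\varepsilon/\mu(A)}=o(1). \tag{5}
$$
*Every balanced cut of a node with $\hat p_K\ge\lambda$ satisfies*
$$
\big|\sqrt{\hat G}-\sqrt G\big|\le C\sqrt\varepsilon. \tag{6}
$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1) in the following form. Suppose a class of sets has shatter coefficient $N$ on $2n$ points. Then, with probability at least $1-1/n$, all its members satisfy $|P_n-P|\le\sqrt{\varepsilon P}+\varepsilon$, where $\varepsilon=C\log(nN)/n$.

Apply this to the sets $A\times(y,\infty)$, $y\in\mathbb R$, for which $\log N\le Cr\Lambda$. Taking $y<0$ gives (4). Integrating over $y\in[0,1]$ gives the same bound for $|\hat p_A\hat y_A-\mu(A)f_A|$.

Since $\varepsilon/\lambda\to0$, the condition $\hat p_A\ge\alpha\lambda$ forces $\mu(A)\ge\alpha\lambda/2$. Dividing by $\mu(A)$ yields (5).

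For (6), let $p$ be the smaller child mass. The mass factor in $G$ is at most $p$ and is estimated with relative error $C\sqrt{\varepsilon/p}$. The difference of means is at most one in absolute value and is estimated with absolute error $C\sqrt{\varepsilon/p}$. Together these give (6). ∎

By (4), every strong node has $\hat p_K\ge\lambda$ and is therefore split. So on $\mathcal G$, the set $T_h$ is a subtree of the grown tree.

**Lemma A.3.** *Consider any of the balanced rules in Sections 2.3 and 5. Suppose $\mathbb E\,\#T_h\le N$ conditionally on every training sample in $\mathcal G$. Then $R\lesssim h^2+(N+1)/n$, with leaf means computed from either sample.*

*Proof.* Work on $\mathcal G$. Each leaf of $T_h$ either has oscillation at most $h$ or is not strong. Hence
$$
\mathcal E(T_h)\le h^2+(\#T_h+1)\lambda/\delta^2 .
$$

Comparing $\hat T$ with the subtrees $\hat T\cup T_h$ and $\hat T\cap T_h$ gives
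$$
\sum_{K\in T_h\setminus\hat T}(\hat G_K-\lambda)\le0\le\sum_{K\in\hat T\setminus T_h}(\hat G_K-\lambda).
$$
By (6), $G\le2\hat G+\lambda/2$ and $\hat G\le2G+\lambda/2$. The left inequality therefore yields
$$
\mathcal E(\hat T)\le\mathcal E(\hat T\cap T_h)=\mathcal E(T_h)+\sum_{K\in T_h\setminus\hat T}G_K\le\mathcal E(T_h)+3\lambda\,\#T_h .
$$
The right inequality yields $\lambda\,\#(\hat T\setminus T_h)\le4\sum_{K\in\hat T\setminus T_h}G_K\le4\mathcal E(T_h)$.

The loss equals $\mathcal E(\hat T)$ plus the mass-weighted squared errors of the leaf means. With training means, each leaf contributes at most $C\varepsilon$ by (5). With honest means and $N_K$ points in the leaf, it contributes at most $\mu(K)\,\mathbb E[2/(1+N_K)]\le2/n$ in expectation. Finally, the complement of $\mathcal G$ contributes at most $1/n$. ∎

### A.3. From cut area to approximation error

**Lemma A.4.** *Let $f\in C^1(\Omega)$ be nonconstant. There is a cube $Q\subset\Omega$ such that, for every tree $T$ and every union $U$ of its leaves,*
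$$
\sum_{\text{leaves }K\subset U}\int_K(f-f_K)^2d\mu\ge\frac{c\,|U\cap Q|^3}{(1+S(T))^2}.
$$

*Proof.* Choose a unit vector $u$ and a cube $Q$, with one edge parallel to $u$, on which $\partial_uf\ge c$. For a line $\ell$ parallel to $u$ that meets $Q$, let $k(\ell)$ be the number of cuts it crosses. Let $t(\ell)$ be the length of $\ell\cap U\cap Q$.

Almost every such line is divided by the leaves into at most $1+k(\ell)$ intervals. On an interval of length $t$ inside $Q$, every constant has integrated squared error at least $ct^3$. By convexity, the line contributes at least $c\,t(\ell)^3/(1+k(\ell))^2$.

Projection does not increase area, so $\int k\le S(T)$. Hölder's inequality now gives
$$
|U\cap Q|=\int t\le\Big(\int\frac{t^3}{(1+k)^2}\Big)^{1/3}\big(C+S(T)\big)^{2/3},
$$
and the claim follows. ∎

## Appendix B. Proofs of main results

For a tree $T$, let $T^\omega$ be the subtree of internal nodes with volume greater than $\omega$. Nodes of equal depth have disjoint interiors, so $\#T^\omega\le r/\omega$.

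### B.1. Proof of Theorem 1

We show that a small risk limits the number of substantial nodes, and hence the available area. Condition on the partition $T$, and write $R_T$ for the conditional risk.

A leaf with $j\ge1$ estimation points has variance at least $\sigma^2/j$. An empty leaf has squared error $f_K^2\ge\sigma^4$. By Jensen's inequality, each leaf mean has expected squared error at least $\sigma^4/(1+n\mu(K))$. Therefore
$$
R_T\ge\mathcal E(T)+cV,\qquad V=\sum_{K\text{ leaf}}\min\{|K|,1/n\}.
$$

Let $T'=T^{1/n}$. The leaves below any node of $T'$ contribute at least $1/n$ to $V$, so each level of $T'$ has at most $nV$ nodes. A leaf of $T'$ that is not a leaf of $T$ has volume at most $1/n$, and such leaves have total volume at most $V$. Consequently,
$$
\#T'\le CnrR_T,\qquad\mathcal E(T')\le\mathcal E(T)+LV\le CR_T. \tag{7}
$$

Lemma A.4 with $U=\Omega$ gives $R_T\ge c(1+S(T'))^{-2}$. By Markov's inequality, $W\le Cm$ with probability at least $1/2$. On that event, Proposition 1 and (7) give $S(T')\le Cr(nmR_T)^{1/d}$. Solving for $R_T$ yields
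$$
R_T\ge cr^{-2}(nm)^{-2/(d+2)}.
$$
Each cut has bounded area, so also $S(T')\le CnrR_T$. This gives $R_T\ge c(nr)^{-2/3}$. Taking expectations proves the first assertion.

For the quadratic function, we reprove the needed case of the saturation bound of Davydov (2012). By (3) and the equivalence of norms on quadratic polynomials,
$$
\int_K(f-f_K)^2d\mu\ge c|K|\operatorname{osc}(K)^2 .
$$
Strong convexity gives $\operatorname{diam}(K)^2\le C\operatorname{osc}(K)$. Since $\partial_1f\ge1/(4d)$, every chord of $K$ parallel to the first axis has length at most $C\operatorname{osc}(K)$. Thus $|K|\le C\operatorname{osc}(K)^{(d+1)/2}$, and by convexity
$$
\mathcal E(T')\ge c\sum_{K\text{ leaf of }T'}|K|^{1+4/(d+1)}\ge c(1+\#T')^{-4/(d+1)}.
$$
Combining this with (7) gives $R_T\ge c(nr)^{-4/(d+5)}$. ∎

### B.2. Proof of Theorem 2

A small bias forces many small leaves. By the area budget these leaves contain sizable balls, so the trees overlap and the variance cannot be small.

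Let $W_b$ be the variable of Proposition 1 for tree $b$. With probability at least $1/2$, the average of the $W_b$ is at most $Cm$. In that case at least half of the trees have $W_b\le2Cm$, and we call these trees *regular*. They satisfy
$$
S(T_b^\omega)\le Cr(m/\omega)^{1/d}\qquad\text{for all }\omega>0. \tag{8}
$$
Condition on such partitions. Write $\bar R$ for the conditional risk, and $K_b(x)$ for the leaf of tree $b$ containing $x$.

**Step 1: Bias and variance.** The expected prediction of a tree on a leaf $K$ is $f_K\{1-(1-\mu(K))^n\}$. Since $0\le f\le1$, the Cauchy–Schwarz inequality gives
$$
\sqrt{\bar R}\ge\int f\,(f-\mathbb E\hat f)\,d\mu
=\frac1B\sum_b\Big\{\mathcal E(T_b)+\sum_{K\text{ leaf of }T_b}\mu(K)f_K^2(1-\mu(K))^n\Big\}. \tag{9}
$$

Write $\hat f(x)=\sum_i\ell_i(x)Y_i'$, where $(X'_i,Y'_i)$ is the second sample. Given its covariates, the variance of $\hat f(x)$ is at least $\sigma^2\sum_i\ell_i(x)^2$. Jensen's inequality gives
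$$
\mathbb E[\ell_1(x)\mid X_1'=y]\ge k(x,y):=\frac1B\sum_b\frac{\mathbf 1\{y\in K_b(x)\}}{1+n\mu(K_b(x))}.
$$
A second application of Jensen's inequality yields
$$
\bar R\ge cn\iint k(x,y)^2\,dx\,dy. \tag{10}
$$

**Step 2: Many leaves are small.** Put $R_0=(nm^2)^{-4/(d+4)}$ and $\omega=mR_0^{d/4}$, so that $R_0=1/(nm\omega)$. We may assume $\bar R\le c_0r^{-4}R_0$ for a small constant $c_0$, since otherwise there is nothing to prove.

The leaves of $T_b$ with volume greater than $\omega$ are also leaves of $T_b^\omega$. Suppose $b$ is regular and these leaves cover at least half of $Q$. Then Lemma A.4 and (8) give $\mathcal E(T_b)\ge cr^{-2}\sqrt{R_0}$. By (9), this happens for at most a quarter of the trees when $c_0$ is small.

Draw $(b,x)$ uniformly from $\{1,\dots,B\}\times\Omega$. With probability at least $|Q|/8$, tree $b$ is regular and $|K_b(x)|\le\omega$. By the last term in (9), the event $|K_b(x)|\le1/(Ln)$ has probability at most $C\sqrt{\bar R}\le|Q|/16$.

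There are at most $C\Lambda$ dyadic scales between $1/(Ln)$ and $1$. So for some $\omega'\in[1/(Ln),\omega]$, with probability at least $c/\Lambda$,
$$
b\text{ is regular}\quad\text{and}\quad\omega'<|K_b(x)|\le2\omega'. \tag{11}
$$

**Step 3: These leaves contain balls.** The leaves in (11) are leaves of $T_b^{\omega'}$. By (8), their total surface area in one tree is at most $Cr(m/\omega')^{1/d}$.

In a convex body, the points within distance $\rho$ of the boundary have volume at most $\rho$ times the surface area. Take $\rho=c_1(\omega'/m)^{1/d}/(r\Lambda)$ with $c_1$ small. Then, with probability at least $c/\Lambda$, both (11) and $x+\rho\mathbb B\subset K_b(x)$ hold. It follows that
$$
\iint_{\|x-y\|\le\rho}k(x,y)\,dx\,dy\ge\frac{c\rho^d}{\Lambda n\omega'}.
$$
The domain of integration has volume at most $C\rho^d$. The Cauchy–Schwarz inequality and (10) now give
$$
\bar R\ge\frac{cn\rho^d}{(\Lambda n\omega')^2}\ge\frac{c}{r^d\Lambda^{d+2}\,nm\omega'}\ge\frac{cR_0}{r^d\Lambda^{d+2}}.
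$$
Taking the expectation over the partitions proves the theorem. ∎

### B.3. Proof of Theorem 3

We count blocked nodes using $\Psi_\rho$, and then count all nodes using the total oscillation. Fix a training sample in $\mathcal G$. Note that $(1+C/\Lambda)^r$ is bounded by a constant.

**Step 1: Blocked nodes.** For $0<h\le1$, put $\rho_h=a_h/\Lambda$, where
$$
a_h=\frac{\delta h}{2L}\ \text{ in case (a)},\qquad
a_h=\min\Big\{\frac{\delta h}{2L},\frac{\sqrt{\delta h/L}}{m\Lambda}\Big\}\ \text{ in case (b)}.
$$
We claim that every blocked $K\in T_h$ has $q_K(a_h)\le1/(m\Lambda)$. If $K$ is flat, then $a_h\le\delta\tau$ by (1), and the claim holds by definition. If $K$ is not flat, then $\operatorname{diam}K>\sqrt{\delta h/L}$, and the claim follows from Lemma A.1(iii).

Every sliceable $K\in T_h$ has $\rho_h\le\tau/\Lambda$. Thus Lemma 2 gives (2) with $F=\Psi_{\rho_h}$ at every node of $T_h$. Since $T_h$ is closed under taking ancestors, induction on the depth gives
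$$
\mathbb E\sum_{K\in T_h}\Psi_{\rho_h}(K)\le Cr\,\Psi_{\rho_h}(\Omega)\le Cr .
$$
By Lemma 2(a), each blocked node contributes at least $cm\rho_h^d$ to this sum. Hence
$$
\mathbb E\,\#\{K\in T_h:K\text{ blocked}\}\le\frac{Cr}{m\rho_h^d}. \tag{12}
$$

**Step 2: All nodes.** Fix $h_0\in[1/n,1]$. Let $H_t$ be the expected total oscillation of the nodes of $T_{h_0}$ at depth $t$. Let $J_t$ be the part of $H_t$ due to blocked nodes. No cut can more than double the total oscillation, so Lemma 2(b) gives
$$
H_{t+1}\le(1+C/\Lambda)H_t+J_t,\qquad H_0\le1.
$$
Therefore $H_t\le C(1+\sum_sJ_s)$ for all $t\le r$.

Group the blocked nodes according to $\operatorname{osc}(K)\in(h,2h]$, where $h=2^jh_0\le1$. There are at most $C\Lambda$ groups, and $h/\rho_h^d$ is nonincreasing in $h$ because $d\ge2$. By (12), $\sum_sJ_s\lesssim h_0/(m\rho_{h_0}^d)$. Every node of $T_{h_0}$ has oscillation greater than $h_0$, so
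$$
\mathbb E\,\#T_{h_0}\le\frac1{h_0}\sum_{t<r}H_t\lesssim\frac1{h_0}+\frac1{m\rho_{h_0}^d}.
$$

**Step 3: Choice of scale.** In case (a), take $h_0=\max\{(nm)^{-1/(d+2)},n^{-1/3}\}$. In case (b), take $h_0=(nm)^{-1/(d+2)}$. The restriction on $m$ then gives $m^2h_0\le1$ and $h_0\ge n^{-1/3}$.

In both cases $\rho_{h_0}\gtrsim h_0$, and Lemma A.3 yields
$$
R\lesssim h_0^2+\frac1{nh_0}+\frac1{nmh_0^d}\le3h_0^2 .
$$
This proves both parts. ∎

### B.4. Proof of Theorem 4

We show that no node is blocked once exploration has ended. Fix a training sample in $\mathcal G$.

Let $K\in T_{h_*}$ have diameter at most $D_*$. It is flat, because $LD_*^2\le L\delta^4h_*\le\delta\operatorname{osc}(K)$. Also,
$$
h_*<\operatorname{osc}(K)\le LD_*\le L\delta^2h_*m,
$$
so $\delta m\ge1$. By (1), $D_*/(\delta\tau)\le2L\delta m^{1/(d-1)}$. Lemma A.1(iii) now gives
$$
q_K(\delta\tau)\ge\frac{c\,\delta}{1+\delta^{d-1}m}\ge\frac cm>\frac1{m\Lambda}.
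$$
Thus $K$ is sliceable.

A node of diameter greater than $D_*$ uses one candidate and has $q_K(D_*/\Lambda)\le1/\Lambda$. Lemma 2(a) therefore applies with $m=1$ and $\rho=D_*/\Lambda^2$. Let $e_t$ be the expected number of such nodes of $T_{h_*}$ at depth $t$. These nodes form a subtree, so the argument for (12) gives $\sum_te_t\lesssim D_*^{-d}$.

Let $H_t$ be the expected total oscillation of the remaining nodes of $T_{h_*}$ at depth $t$. Each has oscillation at most $LD_*$. By Lemma 2(b),
$$
H_{t+1}\le(1+C/\Lambda)H_t+2LD_*e_t,\qquad H_0=0.
$$
Since $D_*\gtrsim h_*$, it follows that
$$
\mathbb E\,\#T_{h_*}\lesssim D_*^{-d}+\frac{D_*^{1-d}}{h_*}\lesssim h_*^{-(d+1)/2}+\frac1{mh_*^d}\le2nh_*^2 .
$$
Lemma A.3 gives $R\lesssim h_*^2$. ∎

## Appendix C. Additional proofs

### C.1. Proof of Proposition 1

For each internal node $K$ of the grown tree, let $\theta_K$ be its chosen direction. Define
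$$
W=\frac{d^d}r\sum_K\frac{|K|^2}{w_K(\theta_K)^d}.
$$
Bound each term by the corresponding sum over all $m$ candidates. By Lemma A.1(ii), its conditional expectation given the past is at most $Cm|K|$. The volumes at each depth sum to at most one, so $\mathbb EW\le Cm$.

For any subtree $T$, Lemma A.1(i) and Hölder's inequality give
$$
S(T)\le d\sum_{K\in T}\Big(\frac{|K|^2}{w_K(\theta_K)^d}\Big)^{1/d}|K|^{(d-2)/d}
\le(rW)^{1/d}\,r^{(d-2)/d}\,(\#T)^{1/d}.
$$
This is the stated bound. ∎

### C.2. Proof of Lemma 1

We compare the greedy cut with a level set of $\tilde f(x)=\phi(u\cdot x)$, and then use convexity to turn closeness in measure into closeness everywhere.

Let $\nu=\mu(\cdot\mid K)$ and $\eta=\sqrt{\varepsilon/\mu(K)}$. Since $K$ is strong, $\eta\le\delta H\le\delta$. For $A\subset K$, put $J(A)=\int_A(f_K-f)\,d\nu$. A cut with child $A$ has
$$
\sqrt G=\sqrt{\mu(K)}\;\frac{|J(A)|}{\sqrt{\nu(A)(1-\nu(A))}}.
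$$
Define $\tilde J$ in the same way from $\tilde f$. By (1), $|J-\tilde J|\le2\delta H$.

Let $A$ be a child of the greedy cut with $J(A)\ge0$. For the aligned candidate $\theta$, choose $A'=K\cap\{\theta\cdot x\le b'\}$ containing as many training points as $A$. This is possible because the projections are almost surely distinct, and the resulting cut is balanced.

By (4) and (5), $\nu(A)$ and $\nu(A')$ lie in $[\alpha/2,1-\alpha/2]$ and differ by at most $C\eta$. The greedy cut has the larger empirical gain, so (6) implies
$$
J(A)\ge J(A')-C\eta. \tag{13}
$$

Choose $b$ such that $A^*=K\cap\{u\cdot x\le b\}$ has $\nu(A^*)=\nu(A)$. The function $(\gamma\theta-u)\cdot x$ varies by at most $\delta\tau$ on $K$. So $A'$ lies between two sublevel sets of $u\cdot x$ whose levels differ by $\delta\tau$.

Lemma A.1(i) then gives $\nu(A'\triangle A^*)\le C\delta$, and hence $|\tilde J(A')-\tilde J(A^*)|\le C\delta H$. Together with (13), this yields
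$$
\int_{A\triangle A^*}|\tilde f-\phi(b)|\,d\nu=\tilde J(A^*)-\tilde J(A)\le C\delta H. \tag{14}
$$
The equality uses $\nu(A)=\nu(A^*)$ and the monotonicity of $\phi$.

Suppose some $x_0\in A$ has $u\cdot x_0=b+\kappa\tau$ with $\kappa\in(0,1]$. By convexity, the set $x_0+(\kappa/2)(A-x_0)$ is contained in $A$. It lies in $\{u\cdot x\ge b+\kappa\tau/2\}$ and has $\nu$-measure at least $c\kappa^d$. By (1), the integrand in (14) is at least $c\kappa H$ there. Thus $\kappa^{d+1}\le C\delta$, that is, $\kappa\le C/\Lambda$. The other child is handled symmetrically.

The ranges of $\tilde f$ on the two children therefore overlap by at most $CH/\Lambda$. Passing between $f$ and $\tilde f$ changes each oscillation by at most $2\delta H$, which proves the last assertion. ∎

### C.3. Proof of Lemma 2

The sets $K_0+\rho\mathbb B$ and $K_1+\rho\mathbb B$ have union $K+\rho\mathbb B$. If $O$ denotes their intersection, then
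$$
\Psi_\rho(K_0)+\Psi_\rho(K_1)=\Psi_\rho(K)+|O|\le2\Psi_\rho(K).
$$
The total oscillation also at most doubles. It is therefore enough to prove each inequality outside an event of probability $C/\Lambda$.

(a) By Lemma A.1(ii) and a union bound, all candidates have $w_K(\theta)>a$ with probability at least $1-C/\Lambda$. The set $O$ lies in a slab of thickness $2\rho$ around the cut. Applying Lemma A.1(i) to $K+\rho\mathbb B$ gives
$$
|O|\le\frac{2d\rho}{a}\,\Psi_\rho(K)\le\frac{2d}{\Lambda}\,\Psi_\rho(K).
$$
The lower bound on $\Psi_\rho(K)$ follows from Lemma A.1(iii).

(b) By Lemma A.1(iv) with $a=\delta\tau$, each candidate is aligned with probability at least $c/(\delta m\Lambda)\ge c\Lambda^2/m$. So some candidate is aligned with probability at least $1-1/\Lambda$.

On this event, Lemma 1 gives the inequality for the oscillation. It also places $O$ in a slab orthogonal to $u$ of thickness at most $C\tau/\Lambda+2\rho$. Since $\rho\le\tau/\Lambda$, Lemma A.1(i) gives $|O|\le C\Psi_\rho(K)/\Lambda$. ∎

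### C.4. Proof of Proposition 2

Work on $\mathcal G$ and consider a strong node. Put $\gamma=\|M_Ku\|$ and $e=M_Ku/\gamma$. By (3), $\tau\ge2\gamma$ and
$$
w_K(\gamma M_K^{-1}g-u)\le2d\gamma\|g-e\|\le d\tau\|g-e\|.
$$
A whitened candidate is therefore aligned whenever $\|g-e\|\le\delta/d$. This has probability at least $c\delta^d$. Since $m\ge\Lambda\delta^{-d}$, some candidate is aligned with probability at least $1-1/\Lambda$.

The proof of Lemma 1 uses the law of the candidates only to ensure distinct projections. Hence (2) holds with $F=\operatorname{osc}$ at every strong node. The expected total oscillation at each level of $T_h$ is then at most $C$, so $\mathbb E\,\#T_h\le Cr/h$. Lemma A.3 with $h=n^{-1/3}$ completes the proof. ∎
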